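\documentclass[12pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\U}{\mathcal U}
\newcommand{\m}{\mathbf m}
\newcommand{\lk}{\leq_{LK}}
\newcommand{\slk}{<_{LK}}
\newcommand{\nlk}{\not\leq_{LK}}
\newcommand{\nit}[1]{\medskip\noindent\textit{#1}}

\title{Halting Clocks:\\ Incomparable Enumerable Oracles\\ Never Have a Join in the $LK$ Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The halting probability $\Omega^X$ of an oracle $X$ serves as a clock: time $t$ is measured by the weight $\rho^X(t)$ of the programs that have yet to halt. We show that this clock determines the compression power of a computably enumerable (c.e.) oracle. For c.e.~$A$ and arbitrary $X$, the inequality $K^X\leq K^A+O(1)$ holds if and only if $\rho^A/\rho^X$ is bounded, and the ratio then converges. We deduce that two c.e.\ sets have a least upper bound in the $LK$ degrees (equivalently, the $LR$ degrees) if and only if they are comparable. This holds both among all degrees and among the c.e.\ degrees, where it settles a problem recorded by Barmpalias and Li.
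\end{abstract}

\section{Introduction}

A string with no short description may acquire one when the computer is allowed to consult an oracle. Oracles can therefore be ranked by the descriptions they make possible. Following Nies~\cite{nies}, one writes $X\lk Y$ when $K^Y(x)\leq K^X(x)+O(1)$ for all strings $x$, where $K$ is prefix complexity. Kjos-Hanssen, Miller and Solomon~\cite{kms} proved that this order coincides with $\leq_{LR}$, which asks that every sequence that is Martin-L\"of random relative to $Y$ be random relative to $X$. Its equivalence classes are the $LK$ degrees.

Given two oracles, is there a third that compresses as well as both, and no better than it has to? For Turing reducibility the pair $A\oplus B$ plays this role. For compression it need not, even when $A$ and $B$ are computably enumerable (c.e.)~\cite{nies,bls}. For instance, two low sets may jointly compute the halting problem, yet Diamondstone~\cite{diamondstone} showed that they always have a low c.e.\ upper bound under $\lk$. This leaves open whether some other oracle is a least upper bound, or \emph{join}. Barmpalias and Li~\cite[end of \S4]{bl} recorded that no incomparable pair was known to have a join in the c.e.\ $LK$ degrees, and that no pair was known to lack one.

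A different way to measure auxiliary information comes from the study of logical depth and sophistication. These two quantities agree on the busy beaver scale~\cite{abst}, but B\'edard~\cite{bedard} found that they separate when a string $z$ is given as a condition. He explained the discrepancy by reading time on two clocks, the number of settled bits of $\Omega$ and the number of settled bits of $\Omega^z$. The lag between them, which he calls the halting materialization distribution, describes what $z$ knows about the halting problem.

\emph{We apply these clocks to infinite oracles, with constant precision, and use them to decide which pairs of c.e.\ oracles have a join.} We first show that an arbitrary oracle $X$ compresses as well as a c.e.\ oracle $A$ exactly when its clock runs at least as slowly, up to a constant (\S\ref{secpay}). The lag between the two clocks then either converges or tends to infinity (\S\ref{seclag}). Hence any upper bound of two incomparable c.e.\ oracles lags further and further behind both. This leaves room to build another upper bound that does not lie above it. We do so first among all oracles (\S\ref{secall}), and then among c.e.\ oracles (\S\ref{secaudit} and \S\ref{secce}). In either structure, two c.e.\ sets have a join only when one already lies below the other (Theorem~\ref{thmmain}).

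\section{Preliminaries}

For the standard facts used here, see Ref.~\cite{dh}.

\subsubsection*{Notation}
Strings are identified with natural numbers, and $[a,b)$ denotes an interval of integers. If $w$ assigns a nonnegative weight to each number, then $w(S)$ is the total weight of the set $S$. Constructions proceed in stages $0,1,2,\dots$, and \emph{time $t$} is the moment just before stage $t$. We write $X\slk Y$ when $X\lk Y$ and $Y\nlk X$.

\subsection{Relative Complexity}

Fix a universal self-delimiting oracle machine $\U$. We assume that a computation halting within $t$ steps reads at most $t$ bits of its program and queries only numbers below $t$. Let
\[
\m^X_t(x)=\sum\{2^{-|p|}\colon \U^X(p)=x \text{ within $t$ steps}\},\qquad \Omega^X_t=\sum_x \m^X_t(x),
\]
and let $\m^X(x)$ and $\Omega^X$ be the limits as $t\to\infty$. Then $\Omega^X\leq1$, and $\Omega^X$ is Martin-L\"of random relative to $X$. Every summable nonnegative function that is lower semicomputable from $X$ is $O(\m^X)$. Since $K^X=-\log \m^X+O(1)$,
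\[
X\lk Y\iff \m^X=O(\m^Y).
\]

\subsection{Halting Clocks}

\begin{definition}
The \emph{remainder} of $X$ at time $t$ is $\rho^X(t)=\Omega^X-\Omega^X_t$.
\end{definition}

The remainder is positive and nonincreasing, and tends to $0$. The reading of the clock of $X$ is $-\log\rho^X(t)$, so a larger remainder means a slower clock. This reading is a smoothed version of the number of settled bits used in Ref.~\cite{bedard}. Without an oracle, its inverse is the \emph{a priori} busy beaver function studied by Andreev~\cite{andreev}.

We rely on the following theorem of Barmpalias and Lewis-Pye; see also Miller's exposition~\cite{miller}. It is stated in these references without an oracle, and its proof relativizes.

\begin{theorem}[\cite{blp}]\label{thmblp}
Let $(\alpha_t)$ be a nondecreasing $X$-computable sequence of rationals with a finite limit $\alpha$. Then $(\alpha-\alpha_t)/\rho^X(t)$ converges to a finite limit. This limit does not depend on the sequence chosen for $\alpha$, and it is positive if and only if $\alpha$ is Martin-L\"of random relative to $X$.
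\end{theorem}

In particular, $\alpha-\alpha_t=O(\rho^X(t))$. For example, $1/(t+1)=O(\rho^X(t))$.

\begin{lemma}\label{lemmono}
For all oracles $X$ and $Y$, if $X\lk Y$ then $\rho^X=O(\rho^Y)$.
\end{lemma}
\begin{proof}
The function $n\mapsto\Omega^X_{n+1}-\Omega^X_n$ is $X$-computable and summable, so it is $O(\m^X)$ and hence $O(\m^Y)$. Thus $\rho^X(t)=O(\sum_{n\geq t}\m^Y(n))$. The last sum is at most $\Omega^Y-\alpha_t$, where $\alpha_t=\sum_{n<t}\m^Y_t(n)$. Theorem~\ref{thmblp} applies to this sequence.
\end{proof}

\subsection{Enumerable Oracles as Stacks}

Let $A$ be c.e., with computable enumeration $(A_s)$, and let $z_n=\Phi^A(n)$ be an infinite sequence computed from $A$. We approximate it by a computable stack, which is one form of the classical method of true stages.

Each entry of the stack records a computation of $\Phi$. At stage $s$, if the oracle has changed below the use of a recorded computation, we remove the lowest such entry and all entries above it. Otherwise, let $n$ be the current height. If $\Phi^{A_s}(n)$ halts within $s$ steps, we push an entry in place $n$, labelled with the result. This entry is called \emph{item $s$}.

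An item is \emph{permanent} if it is never removed. A time is \emph{true} if the stack then holds only permanent items.

\begin{lemma}\label{lemstack}
The stack has the following properties.
\begin{itemize}
\item[(i)] The permanent items carry the labels $z_0,z_1,\dots$, in this order, and they form an $A$-computable set.
\item[(ii)] Every item beneath a permanent item is permanent. Hence permanent items are pushed only at true times, and there are infinitely many true times.
\end{itemize}
\end{lemma}
\begin{proof}
Part (ii) follows from the removal rule, once there are infinitely many permanent items. Suppose that places $0,\dots,n-1$ are permanently filled. Wait until $\Phi^A(n)$ has had time to halt and $A$ has settled below its use. An incorrect computation in place $n$ is eventually removed, and the correct one is then pushed for good. Finally, since $A$ is c.e., an item is permanent exactly when its computation and those beneath it used correct initial segments of $A$. The oracle $A$ can check this.
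\end{proof}

The \emph{$A$-stack} is the stack obtained when $(z_n)$ lists the halting programs of $\U^A$, without repetition and together with their outputs. An item $i$ labelled $(p,x)$ has \emph{weight} $w^A_i=2^{-|p|}$ and \emph{output} $x$. Numbers that are not items have weight $0$. Let $T_A$ be the set of permanent items, and put
\[
W_A(t)=w^A\big(T_A\cap[t,\infty)\big).
\]
The permanent items with output $x$ have total weight $\m^A(x)$. Thus $\Omega^A-W_A(t)$ is an $A$-computable approximation to $\Omega^A$, and Theorem~\ref{thmblp} gives
\begin{equation}\label{eqW}
W_A(t)/\rho^A(t)\longrightarrow1.
\end{equation}

The next lemma is a form of the covering criterion for $\lk$~\cite{kms,simpson}.

\begin{lemma}\label{lemcover}
Let $A$ be c.e. If $T_A$ is contained in an $X$-c.e.\ set of finite weight, then $A\lk X$. Conversely, if $A\lk X$, then $T_A$ is contained in an $X$-computable set of items of finite weight.
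\end{lemma}
\begin{proof}
Let $S\supseteq T_A$ be $X$-c.e.\ and of finite weight. The weight of the items of $S$ with output $x$ is lower semicomputable from $X$, summable over $x$, and at least $\m^A(x)$. Hence $\m^A=O(\m^X)$.

Conversely, the restriction of $w^A$ to $T_A$ is $A$-computable and summable. If $A\lk X$, there is therefore an integer $c$ with $w^A_i<c\,\m^X(i)$ for all $i\in T_A$. Given an item $i$, wait for the first time $s$ at which $i$ has been removed or $w^A_i<c\,\m^X_s(i)$. Put $i$ in $S$ if the inequality holds at that time. Then $S$ is $X$-computable, contains $T_A$, and has weight at most $c$.
\end{proof}

\section{What the Clock Knows}

\subsection{Paying in Order of Arrival}\label{secpay}

The remainder of $X$ says how much weight halts late, and nothing about the strings produced. The converse of Lemma~\ref{lemmono} nevertheless holds when the lower oracle is enumerable.

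\begin{theorem}\label{thmclock}
Let $A$ be c.e.\ and let $X$ be any oracle. Then
\[
A\lk X\iff\rho^A=O(\rho^X).
\]
\end{theorem}
\begin{proof}
One direction is Lemma~\ref{lemmono}. For the other, Eq.~\eqref{eqW} gives a positive integer $c$ with $W_A(t)\leq c\,\rho^X(t)$ for all $t$.

With oracle $X$, run the $A$-stack and receive at stage $s$ the income
\[
a_s=2c\,(\Omega^X_{s+1}-\Omega^X_s).
\]
After the stack operation of stage $s$, distribute $a_s$ among the items on the stack, from the bottom upwards. An item is \emph{paid} once it has received its full weight, and only then does the item above it receive anything. Unspent income is discarded, and removed items give no refund.

The paid items form an $X$-c.e.\ set of weight at most $2c$. By Lemma~\ref{lemcover}, it suffices to show that every permanent item is eventually paid.

Suppose that a permanent item $i$ is never paid. Let $t$ be the last time at which all permanent items pushed so far are paid. It exists, since time $0$ has this property and no time after $i$ does. At the end of each stage $s\geq t$, some permanent item on the stack is unpaid. By Lemma~\ref{lemstack}(ii), all of $a_s$ went to permanent items. None of it went to items pushed before time $t$. Therefore
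\[
2c\,\rho^X(t)=\sum_{s\geq t}a_s\leq W_A(t)\leq c\,\rho^X(t),
\]
which is impossible.
\end{proof}

For computable $X$, this amounts to the known fact that a c.e.\ set is low for $\Omega$ exactly when it is low for $K$~\cite{nst,nies}. In Theorem~\ref{thmclock}, no Turing reduction between $A$ and $X$ is assumed.

An oracle $X$ is \emph{almost everywhere dominating} if, for almost every $Z$, each $Z$-computable function is dominated by an $X$-computable one. This is equivalent to $\emptyset'\lk X$~\cite{kms}, so it too can be read on the clock.

\begin{corollary}
An oracle $X$ is almost everywhere dominating if and only if $\rho^{\emptyset'}=O(\rho^X)$.
\end{corollary}

\begin{remark}
Theorem~\ref{thmclock} fails for arbitrary $A$. The number $\Omega$ is random relative to almost every $A$, and then $\rho^A=O(\rho^\emptyset)$ by Theorem~\ref{thmblp}. However, only countably many sets satisfy $A\lk\emptyset$~\cite{nies}.
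\end{remark}

\subsection{The Lag Settles}\label{seclag}

Could a stronger oracle keep returning to within a constant of the clock of $A$, while falling arbitrarily far behind in between? When $X$ computes $A$, Theorem~\ref{thmblp} forbids this. The stack allows us to drop that assumption.

\begin{theorem}\label{thmlag}
If $A$ is c.e.\ and $A\lk X$, then $\rho^A(t)/\rho^X(t)$ converges to a finite limit.
\end{theorem}
\begin{proof}
Let $S\supseteq T_A$ be the $X$-computable set of Lemma~\ref{lemcover}. Let $\beta_t$ be the weight of the items of $S$ pushed before time $t$, and let $\gamma_t$ be the weight of those removed before time $t$. Both sequences are $X$-computable and nondecreasing, with finite limits $\beta$ and $\gamma$. Moreover,
\[
(\beta-\beta_t)-(\gamma-\gamma_t)=W_A(t)-f(t),
\]
where $f(t)$ is the weight of the non-permanent items of $S$ that are on the stack at time $t$. By Theorem~\ref{thmblp}, the ratio $(W_A(t)-f(t))/\rho^X(t)$ converges to some finite $d$. Since $f\geq0$, we obtain $\liminf W_A/\rho^X\geq d$.

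Now let $t'$ be the first true time at or after $t$. Then $f(t')=0$. No permanent item is pushed in $[t,t')$, so $W_A(t)=W_A(t')$. Consequently
\[
\frac{W_A(t)}{\rho^X(t)}\leq\frac{W_A(t')-f(t')}{\rho^X(t')}\longrightarrow d.
\]
Thus $W_A/\rho^X\to d$, and Eq.~\eqref{eqW} completes the proof.
\end{proof}

\begin{corollary}\label{corgap}
Let $A$ and $B$ be c.e.
\begin{itemize}
\item[(i)] If $E$ is c.e., then $A\slk E$ if and only if $\rho^A=o(\rho^E)$.
\item[(ii)] If $A\nlk B$ and $E$ is any oracle with $A,B\lk E$, then $\rho^B=o(\rho^E)$.
\end{itemize}
\end{corollary}
\begin{proof}
(i) Both sides imply $A\lk E$, so the ratio $\rho^A/\rho^E$ converges. Its limit is positive exactly when $\rho^E=O(\rho^A)$, that is, when $E\lk A$.

(ii) Otherwise $\rho^B/\rho^E$ has a positive limit. Then $\rho^A=O(\rho^E)=O(\rho^B)$, and Theorem~\ref{thmclock} gives $A\lk B$.
\end{proof}

\section{Pairs of Oracles}

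This section proves the main result.

\begin{theorem}\label{thmmain}
For c.e.\ sets $A$ and $B$, the following are equivalent.
\begin{itemize}
\item[(i)] $A\lk B$ or $B\lk A$.
\item[(ii)] $A$ and $B$ have a least upper bound in the $LK$ degrees.
\item[(iii)] $A$ and $B$ have a least upper bound in the c.e.\ $LK$ degrees.
\end{itemize}
\end{theorem}

Clearly (i) implies the other two statements. The converses need separate arguments. In (ii) the candidate for a join may be any oracle, while in (iii) the upper bound that defeats it must be enumerable.

\subsection{No Join among All Oracles}\label{secall}

We force with effectively closed classes on which the halting probability is bounded from above. This device comes from the low for $\Omega$ basis theorem~\cite{dhmn}.

\begin{proposition}\label{propall}
Let $B$ be c.e., let $A$ be any oracle with $B\nlk A$, and let $g$ be a positive function with $\rho^B=o(g)$. There is a set $Y$ such that $B\lk Y$ and $g/\rho^{A\oplus Y}$ is unbounded.
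\end{proposition}
\begin{proof}
Write $w$, $T$ and $W$ for $w^B$, $T_B$ and $W_B$. Write $\Omega(Y)$ and $\Omega_s(Y)$ for $\Omega^{A\oplus Y}$ and $\Omega_s^{A\oplus Y}$. For rational $\varepsilon>0$, call a $\Pi^0_1(A)$ class $Q$ \emph{$\varepsilon$-roomy} if, for every set $H$ with $w(H)\leq\varepsilon$, some member of $Q$ contains $T\cup H$. The class $Q_0=\{Y\colon w(Y)\leq2\}$ is $1$-roomy.

\nit{Claim.} If $Q$ is $\varepsilon$-roomy and $t\in\N$, there are $r\geq t$, $\delta>0$ and a $\delta$-roomy class $Q'\subseteq Q$ such that $\rho^{A\oplus Y}(r)\leq5W(r)/\varepsilon$ for all $Y\in Q'$.

\medskip
Consider triples $(M,y,r)$, with $M$ finite and $y\leq1$ rational, such that
\begin{itemize}
\item $T\cap[0,r)\subseteq M$ and $w(M\setminus T)\leq\varepsilon y/2$;
\item $\Omega_r(Y)\geq y$ for every $Y\in Q$ that contains $M$.
\end{itemize}
One such triple is $(T\cap[0,t),0,t)$. A \emph{successor} of $(M,y,r)$ is a triple $(M\cup G,y',s)$, with $s>r$, such that
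\begin{itemize}
\item $G$ is finite and contains every item $i\geq r$ on the $B$-stack at time $s$;
\item $y'=y+2w(G)/\varepsilon\leq1$;
\item $\Omega_s(Y)\geq y'$ for every $Y\in Q$ that contains $M\cup G$.
\end{itemize}
A successor again satisfies the conditions on triples. By compactness, the successor relation is c.e.\ in $A$.

Starting from the initial triple, search repeatedly for successors. If every search succeeded, the union of the sets $M$ would be an $A$-c.e.\ superset of $T$ of finite weight. Lemma~\ref{lemcover} would then give $B\lk A$. So we reach a triple $(M,y,r)$ with no successor. Choose rationals $q$ and $\delta$ with
\[
y+4W(r)/\varepsilon\leq q\leq y+5W(r)/\varepsilon,\qquad 0<\delta\leq\min\{W(r),\varepsilon/2\},
\]
and let
\[
Q'=\{Y\in Q\colon M\subseteq Y\text{ and }\Omega(Y)\leq q\}.
\]
This is a $\Pi^0_1(A)$ class, and its members satisfy $\rho^{A\oplus Y}(r)\leq q-y\leq5W(r)/\varepsilon$.

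Suppose that $w(H)\leq\delta$ and that no member of $Q'$ contains $T\cup H$. Then $\Omega(Y)>q$ for every $Y\in Q$ containing $M\cup T\cup H$. Such a $Y$ exists, because $w(M\setminus T)+w(H)\leq\varepsilon$. Hence $q<1$. By compactness, for all large $s$, we have $\Omega_s(Y)>q$ for every $Y\in Q$ containing $M\cup G_s$, where
\[
G_s=\big(T\cap[r,s)\big)\cup\big(H\cap[0,s)\big).
\]
Take $s$ to be a large true time. Since $w(G_s)\leq2W(r)$, we have $y+2w(G_s)/\varepsilon\leq q$, and $G_s$ yields a successor. This contradiction proves the claim.

\medskip
By Eq.~\eqref{eqW}, $W=o(g)$. Apply the claim repeatedly, each time choosing $t$ large enough for the current $\varepsilon$. We obtain roomy classes $Q_0\supseteq Q_1\supseteq\cdots$ and times $r_k$ such that $\rho^{A\oplus Y}(r_k)\leq g(r_k)/k$ on $Q_k$, for $k\geq1$. The classes $\{Y\in Q_k\colon T\subseteq Y\}$ are closed, nested and nonempty, so they have a common member $Y$. It contains $T$ and has finite weight, so $B\lk Y$.
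\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmmain}, (ii)$\Rightarrow$(i)]
Let $A$ and $B$ be incomparable, and let $E$ be any upper bound. By Corollary~\ref{corgap}(ii), the proposition applies with $g=\rho^E$. Then $A\oplus Y$ is an upper bound of $A$ and $B$, and $E\nlk A\oplus Y$ by Lemma~\ref{lemmono}.
\end{proof}

\subsection{A Set and Its Auditor}\label{secaudit}

The preceding proof had to know that a search would never succeed. To obtain an enumerable oracle, we build two sets and show that one of them works. We isolate this construction in an abstract setting.

Let $w_i$ and $v_i$ be computable sequences of nonnegative rationals. Let $N$ be a c.e.\ set, with a computable enumeration $N_s\subseteq[0,s)$, and let $T$ be its complement. The numbers in $N$ are called \emph{void}. Put
\[
L(r)=w\big(T\cap[r,\infty)\big),\qquad V(r)=v\big(T\cap[r,\infty)\big),
\]
and assume that both are finite. We make two hypotheses.
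\begin{itemize}
\item[(H1)] $L(r)+2^{-r}=o(V(r))$.
\item[(H2)] $w\big([0,s)\setminus(N_s\cup T)\big)\to0$ along some infinite set of stages $s$, which we call \emph{clean}.
\end{itemize}
The set of clean stages need not be computable. Say that a set $X$ \emph{covers} if $X\subseteq N$ and $w(\N\setminus X)<\infty$. Say that $X$ \emph{answers} if there is an $\varepsilon\in(0,1]$ such that $\m^X(i)\geq\varepsilon v_i$ for all $i\in T$.

\begin{proposition}\label{propaudit}
Under (H1) and (H2), there is a c.e.\ set that covers and that either is computable or does not answer.
\end{proposition}

Informally, the first set $D$ is frozen on an interval whenever $\m^D$ has spent there much more than freezing costs. If this goes on forever, $D$ is computable. If it stops, we hope to have found a tail on which $\m^D$ is small compared with $v$. That requires a tail on which $v$ greatly exceeds $w$, and evidence for this may later become void. The second set $F$ audits the evidence: it is accepted only after $\m^F$ has paid for it, and the payment is preserved. The audit is reminiscent of Robinson's certification for low sets~\cite{robinson}, although no lowness is assumed here.

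\begin{proof}
We may assume that $L(0)$, and hence every $L(r)$, is irrational. Otherwise add $2^{-i^2}$ to each $w_i$. Since $T$ is infinite, this adds an irrational number to $L(0)$. It preserves (H1) and (H2), and it does not change which sets cover.

\nit{Parameters.} We enumerate sets $D,F\subseteq N$. During stage $s$, for $X\in\{D,F\}$, let
\[
u^X(i)=\min\{v_i,\m^X_s(i)\},
\]
computed with the current finite set $X$. Note that $u^X(\N)\leq1$. For an interval $I$, put $I^+=I\setminus N_s$ and $I^-=I\cap N_s$.

There are strategies $n=0,1,2,\dots$, in decreasing order of priority. Strategy $n$ has markers $b_n\leq r_n\leq h_n$, where at all times $b_0=0$ and $b_{n+1}=h_n+1$. It restrains $D$ on $[b_n,r_n)$ and restrains $F$ on $J_n=[r_n,h_n)$. It also holds a \emph{certificate}, a nonnegative function $c_n$ on $J_n$, whose current value is
\[
\sigma_n=c_n(J_n^+).
\]
To \emph{reset} strategy $n$ is to set $r_n=h_n=b_n$. All strategies begin in this state.

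Each strategy $n$ has a list $P_n$ of earlier strategies, and a \emph{level} $k_n=|P_n|+1$. Say that strategy $j$ is \emph{spent at $b$} if
\[
w\big([r_j,b)^+\big)>4^{-k_j}\sigma_j.
\]
The lists are computed from the current parameters. The list $P_0$ is empty. To obtain $P_{n+1}$, append $n$ to $P_n$; if some member is spent at $b_{n+1}$, delete the first such member and all members after it.

\nit{Stage $s$.}
\begin{enumerate}
\item If new numbers have appeared in $N_s$, let $x$ be the least of them, and let $n$ satisfy $b_n\leq x\leq h_n$. If $x<r_n$, discard the certificate of $n$ by setting $h_n=r_n$. In either case, reset all strategies after $n$.
\item Enumerate into $D$ every element of $N_s$ outside $\bigcup_n[b_n,r_n)$. Enumerate into $F$ every element of $N_s$ outside $\bigcup_nJ_n$.
\item Look for the least $n$ with $r_n<s$ for which one of the following holds, where $I=[r_n,s)$ and $k=k_n$.
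\begin{itemize}
\item[(a)] $w(I\setminus D)\leq2^{-k}u^D(I)$.
\item[(b)] $u^F(I^+)\geq\sigma_n+2^{-r_n}$ \ and \ $w(I\setminus F)\leq u^F(I^-)+4^{-k}u^F(I^+)$.
\end{itemize}
If there is such an $n$, it \emph{acts}. If (a) holds, set $r_n=h_n=s$. Otherwise set $h_n=s$, and let $c_n$ be the current $u^F$ restricted to $I$. Then reset all strategies after $n$.
\end{enumerate}

\nit{Invariants.} At the beginning of step 3, every strategy $n$ satisfies
\begin{align}
w\big([b_n,r_n)\setminus D\big)&\leq2^{-k_n}u^D\big([b_n,r_n)\big),\label{invD}\\
w(J_n\setminus F)&\leq c_n(J_n^-)+4^{-k_n}\sigma_n,\qquad c_n\leq u^F\text{ on }J_n.\label{invF}
\end{align}
Indeed, a new void number below $b_n$ resets $n$, and so does any change in the markers of an earlier strategy. Between an action of $n$ and its next reset, therefore, $k_n$ is constant and $D$ does not change below $r_n$. The computations counted in each action (a) are preserved, and summing over these actions gives~\eqref{invD}.

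Similarly, a new void number below $r_n$ discards the certificate. So $F$ does not change below $h_n$ while the certificate is held, and the computations counted in $c_n$ are preserved. The first inequality in~\eqref{invF} holds when the certificate is made, and its right-hand side can only grow as numbers become void.

\nit{Convergence.} Suppose that the strategies before $n$ act finitely often and that their markers settle. Once $N$ has also settled below $b_n$, strategy $n$ is never reset again.

If it performs action (a) infinitely often, then $r_n\to\infty$ and $D$ is always final below $r_n$. So $D$ is computable. It covers by~\eqref{invD}, and we are done.

Otherwise $r_n$ settles. After $N$ has settled below $r_n$, no certificate is discarded. Each further action (b) replaces $c_n$ by a function that is pointwise at least as large, and increases $c_n(J_n)$ by at least $2^{-r_n}$. Since $c_n(J_n)\leq1$, strategy $n$ acts finitely often and its markers settle.

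We may therefore assume that all strategies settle. Each void number outside the final $D$-restraints enters $D$, and likewise for $F$. The restrained intervals are disjoint, so~\eqref{invD} and~\eqref{invF} give $w(N\setminus D)\leq1$ and $w(N\setminus F)\leq1$. Both sets cover. It remains to show that one of them does not answer.

\nit{Two observations.} First, if $X\in\{D,F\}$ answers with constant $\varepsilon$, then for fixed $r$ and any $b(s)\to\infty$,
\begin{equation}\label{eqanswer}
\liminf_s\,u^X\big([r,b(s))^+\big)\geq\varepsilon V(r).
\end{equation}
This is because every computation with the final oracle is eventually present at all stages.

Second, suppose that all strategies after $n$ have final level greater than $k$. Then the first $k$ members of the final list $P_{n+1}$ belong to all later final lists. Each such member $j$ is never spent in the final configuration, so $L(r_j)\leq4^{-k_j}\sigma_j$. The inequality is strict, since $L(r_j)$ is irrational. By (H2), at all sufficiently late clean stages $s$,
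\begin{equation}\label{equnspent}
w\big([r_j,s)^+\big)<4^{-k_j}\sigma_j\qquad\text{for each of these members $j$.}
\end{equation}
At those stages, every strategy $n'>n$ with $b_{n'}\leq s$ consequently has level greater than $k$.

\nit{Case 1: the final levels tend to infinity.} We show that $D$ does not answer. Fix $k\geq1$, and let $n$ be the last strategy with final level at most $k$. Levels rise by at most one from a strategy to the next, so $k_n=k$ and $n$ is the $k$-th member of $P_{n+1}$. Let $r$ be the final value of $r_n$.

Consider a late clean stage $s$, and put $I=[r,s)$. The void numbers in $I\setminus D$ are restrained by later strategies, whose levels exceed $k$. Condition (a) fails for $n$, so~\eqref{invD} gives
\[
2^{-k}u^D(I)<w(I\setminus D)\leq w(I^+)+2^{-k-1}u^D(I).
\]
The final $\sigma_n$ counts only numbers in $T$, so $\sigma_n\leq V(r)$. Together with~\eqref{equnspent}, this yields
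\[
u^D(I)<2^{k+1}w(I^+)<2^{k+1}4^{-k}\sigma_n\leq2^{1-k}V(r).
\]
If $D$ answered with constant $\varepsilon$, then~\eqref{eqanswer} would give $\varepsilon\leq2^{1-k}$. This cannot hold for every $k$.

\nit{Case 2: the final levels have a finite lower limit $k$.} Suppose that $F$ answers with constant $\varepsilon$. By (H1), we can choose a strategy $n$ of final level $k$ such that all later final levels are at least $k$, and such that the final $r=r_n$ satisfies
\begin{equation}\label{eqlate}
4^{k+1}L(r)+2^{-r}<\varepsilon V(r).
\end{equation}
We show that condition (b) holds for $n$ at all late clean stages. Some strategy $n'\leq n$ then acts at each of these stages, which is a contradiction.

In any configuration, let $j<j'$ be strategies of level $k$ with only higher levels between them. Strategy $j$ is appended as the $k$-th member of a list, and it is the first member deleted when $P_{j'}$ is formed. So $j$ is spent at $b_{j'}$:
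\begin{equation}\label{eqspent}
4^{-k}\sigma_j<w\big([r_j,b_{j'})^+\big).
\end{equation}
Applied to $n$ in the final configuration, this gives $\sigma_n<4^kL(r)$.

Now let $s$ be a late clean stage. By the second observation, applied with $k-1$, every $j\geq n$ with $b_j\leq s$ has level at least $k$. Let $n^*$ be the last of these strategies with level exactly $k$. Split $I=[r,s)$ into
\[
I_0=[r,b_{n^*})\qquad\text{and}\qquad I_1=[b_{n^*},s).
\]
Infinitely many strategies have final level $k$, so $b_{n^*}\to\infty$ with $s$.

We bound $\sum_{j\geq n}4^{-k_j}\sigma_j$ in three parts. Strategies with $b_j>s$ hold no certificate and can be ignored.
\begin{itemize}
\item The strategies $j<n^*$ of level $k$ contribute at most $w(I^+)$, because their intervals in~\eqref{eqspent} are disjoint.
\item The other strategies $j<n^*$ contribute at most $4^{-k-1}u^F(I_0^+)$.
\item The strategies $j\geq n^*$ contribute at most $4^{-k}u^F(I_1^+)$.
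\end{itemize}
Every void number in $I\setminus F$ lies in some $J_j$ with $j\geq n$. Hence, by~\eqref{invF},
\begin{equation}\label{eqfinal}
w(I\setminus F)\leq u^F(I^-)+4^{-k}u^F(I^+)+\Big[2w(I^+)-3\cdot4^{-k-1}u^F(I_0^+)\Big].
\end{equation}
Along clean stages, $w(I^+)\to L(r)>0$. By~\eqref{eqanswer} and~\eqref{eqlate}, eventually
\[
u^F(I_0^+)>4^{k+1}L(r)+2^{-r}.
\]
The bracket in~\eqref{eqfinal} is therefore eventually negative, and $u^F(I^+)>\sigma_n+2^{-r}$. Both parts of (b) hold. This contradiction shows that $F$ does not answer.
\end{proof}

\subsection{No Join among Enumerable Oracles}\label{secce}

The stacks of $A$ and $B$ need not share infinitely many true times. We obtain (H2) by letting the candidate join select their items.

\begin{theorem}\label{thmce}
Let $A$, $B$ and $E$ be c.e., with $A\slk E$ and $B\slk E$. There is a c.e.\ set $C$ such that $A,B\lk C$ and $E\nlk C$.
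\end{theorem}
\begin{proof}
By Lemma~\ref{lemcover}, there are $E$-computable sets of items $S_A\supseteq T_A$ and $S_B\supseteq T_B$ of finite weight. Form the stack of Lemma~\ref{lemstack} for the oracle $E$ and the sequence
\[
z_{3t}=S_A(t),\qquad z_{3t+1}=S_B(t),\qquad z_{3t+2}=\Omega^E_{t+1}-\Omega^E_t,
\]
where sets are identified with their characteristic functions. Call it the \emph{joint stack}. If an entry is pushed on it at stage $i$, assign weights as follows.
\begin{itemize}
\item If its place is $3t$, its label is $1$, and $t$ is an item of the $A$-stack, then $i$ \emph{stands for} that item and $w_i=w^A_t$.
\item The same rule applies to place $3t+1$ and the $B$-stack.
\item If its place is $3t+2$, then $v_i$ is its label, read as a nonnegative rational.
\end{itemize}
All other values $w_i$ and $v_i$ are $0$. The number $i$ becomes void when it is removed from the joint stack, or when the item it stands for has been removed from its own stack. Let $N_s$ consist of the numbers $i<s$ that are void by time $s$.

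To check (H1), suppose that the first permanent entry pushed at or after stage $r$ has place $3t$, $3t+1$ or $3t+2$. Then $t\leq r$ and $t\to\infty$ with $r$. Moreover,
\[
L(r)\leq W_A(t)+W_B(t),\qquad V(r)=\rho^E(t).
\]
By Corollary~\ref{corgap}(i) and Eq.~\eqref{eqW}, $L(r)=o(V(r))$. Also $V(r)\geq\rho^E(r)$, so $1/(r+1)=O(V(r))$ and $2^{-r}=o(V(r))$.

To check (H2), take as clean stages the true times of the joint stack. At such a time $s$, each element of $[0,s)\setminus(N_s\cup T)$ is a permanent entry. It stands for an item of $S_A$ or $S_B$ that has yet to be removed, and distinct elements stand for distinct items. The total weight of these items tends to $0$, since $S_A$ and $S_B$ have finite weight.

Let $C$ be the set given by Proposition~\ref{propaudit}. Consider the items of the $A$-stack for which some $i\notin C$ stands. They form a $C$-c.e.\ set. Since $C$ covers, this set contains $T_A$ and has finite weight. Thus $A\lk C$, and likewise $B\lk C$.

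If $C$ is computable, then $C\lk A$, so $E\nlk C$. Otherwise $C$ does not answer. The restriction of $v$ to $T$ is its restriction to the permanent entries of the joint stack. It is $E$-computable and summable, and so it is $O(\m^E)$. If $E\lk C$ held, $C$ would answer. So again $E\nlk C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmmain}, (iii)$\Rightarrow$(i)]
If $A$ and $B$ are incomparable, every c.e.\ upper bound $E$ is strictly above both. By Theorem~\ref{thmce}, it is not the least one.
\end{proof}

Taking $E=\emptyset'$ gives a counterpart of Diamondstone's theorem at the top of the structure.

\begin{corollary}
If two c.e.\ sets are not almost everywhere dominating, then they have a c.e.\ upper bound under $\lk$ that is not almost everywhere dominating.
\end{corollary}

\section{Conclusions}

For an enumerable oracle, the rate at which one real number converges determines the complexity of every string, up to a constant. It therefore also determines the relativized description profiles of Ref.~\cite{bedard}, from which sophistication is read, up to a constant in each coordinate.

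The resulting order differs sharply from Turing reducibility. There, every pair has a join, and Sacks's splitting theorem writes each nonzero c.e.\ degree as the join of two smaller ones. Under $\lk$, no c.e.\ degree is the join of two smaller c.e.\ degrees. The methods above leave several questions unanswered.

\nit{Meets.} Can two incomparable c.e.\ $LK$ degrees have a greatest c.e.\ lower bound? Barmpalias~\cite{barmpalias} showed that it cannot be the least degree. By Corollary~\ref{corgap}, the remainder of any candidate is negligible compared with both given remainders, but our constructions produce only upper bounds.

\nit{Possible Shapes.} Which functions are, up to a constant factor, the remainder of a c.e.\ oracle? By Theorem~\ref{thmclock}, an answer would describe the c.e.\ $LK$ degrees completely. The class is not closed under addition. Indeed, if $A$ and $B$ are c.e.\ and incomparable, an oracle with remainder of order $\rho^A+\rho^B$ would be their join.

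\nit{Beyond Enumerability.} Which oracles $A$ satisfy the equivalence of Theorem~\ref{thmclock} for every $X$? In particular, does this property characterize the c.e.\ $LK$ degrees?

\end{document}
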